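\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\renewcommand{\phi}{\varphi}
\newcommand{\Ant}{\mathsf{Ant}}
\newcommand{\Int}{\mathsf{Int}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\How}{\mathsf{How}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hAnt}{\widehat{\mathsf{Ant}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Ch}{\mathbf{Choice}}

\begin{document}

\title{Axiomatizing \emph{Ex Interim} Knowledge and Related Notions in Stit Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ram\'irez Abarca and Broersen define \emph{ex ante} knowledge, \emph{ex interim} knowledge, \emph{ex post} knowledge, and know-how over branching discrete-time frames, using an auxiliary $\mathbf{S5}$ operator. We ask which laws the four notions obey once that operator is removed from the language. When the stit and temporal operators are kept, \emph{ex interim} knowledge defines the other three notions, and weak introspection schemata give a complete axiomatization. No finite axiomatization exists. When only the four notions are kept, there is no axiomatization in finitely many variables. These results hold with and without uniformity of historical possibility. We then axiomatize, over frames that need not be uniform, the logic whose only operators express \emph{ex interim} knowledge of the present situation. It is decidable and canonical for every finite number of agents. For one or two agents it has an infinite Sahlqvist axiomatization. For three or more, every axiomatization contains infinitely many non-canonical formulas.
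\end{abstract}

\section{Introduction}

Logicians who study responsibility generally agree that it matters at which stage of a decision an agent knew something. In stit theory \cite{belnap}, this idea led to Broersen's logic of knowingly doing \cite{broersen}, and to the accounts of epistemic ability by Herzig \& Troquard \cite{herzig} and Horty \& Pacuit \cite{horty}. Lorini et al.\ \cite{llm} gave each stage of information disclosure an $\mathbf{S5}$ operator of its own. Ram\'irez Abarca \& Broersen \cite{ab} argued for a more flexible treatment, where agents may be uncertain of their own actions and may also know more than they bring about. They start from one indistinguishability operator $K_\alpha$ per agent and define
\[
\begin{array}{ll}
\textbf{\emph{ex ante} knowledge:} & \Ant_\alpha\phi:=\Box K_\alpha\Box X\phi,\\
\textbf{\emph{ex interim} knowledge:}\quad & \Int_\alpha\phi:=K_\alpha[\alpha]X\phi,\\
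\textbf{\emph{ex post} knowledge:} & \Post_\alpha\phi:=XK_\alpha Y[Ags]X\phi,\\
\textbf{know-how:} & \How_\alpha\phi:=\Box K_\alpha\Diamond K_\alpha[\alpha]X\phi.
\end{array}
\]
They observe that the first notion implies the second and that the second implies the third. Their proof system, however, is a system for $K_\alpha$, which is none of the four. Hence our question: \emph{what are the laws of the four notions themselves?}

We have two objectives: (1) to describe all the laws that do not mention $K_\alpha$, and (2) to determine how simple such a description can be. For (1), we show that the laws follow from a weak form of introspection, together with normality, factivity, and the logic of action and time (Theorem~\ref{t:D}). For (2), we show that no finite list of laws suffices (Theorem~\ref{t:nonfin}). We also axiomatize the logic of the operators $K_\alpha[\alpha]$ taken alone, over frames that need not be uniform (Theorem~\ref{t:pure}). Here the number of agents matters. With two agents, there are no interaction laws beyond those that follow from each agent's own logic. With three, independence of agency produces new ones, and the logic, though canonical, cannot be axiomatized by canonical formulas (Theorem~\ref{t:three}).

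Two other lines of work bear on these objectives. The first concerns composite operators, whose logics were studied by Williamson \cite{williamson}. Kuhn \cite{kuhn} proposed the composite of two $\mathbf{S5}$ operators as a translation of $\mathbf{T}$, and the faithfulness of such translations is discussed in \cite{humberstone,french}. The weak Brouwerian law $(WB)$ below belongs to this line, and we claim no priority for it or for the one-agent case of Theorem~\ref{t:three}(b). The second concerns logics of elementary frame classes. It began with Hughes \cite{hughes} and was developed in \cite{hv,hodkinson,gh,kikot}. We borrow from it the shape of our cube axioms and the use of graph colourings. Kikot's dichotomy \cite{kikot} is the closest general result. It covers frame conditions $\forall x\exists\bar y$ followed by a conjunction of atoms, and our condition is not of that form.

Section~2 gives an example and recalls the semantics. Section~3 derives laws for the four notions. Section~4 presents the proof systems and the main results, whose proofs occupy the appendices.

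\section{An Example Involving a Failure of Introspection}

The following variation on the bomb scenario of \cite{ab} shows why the answer to our question is not $\mathbf{S5}$.

\begin{example}\label{ex}
The fail-safe of a bomb is either on or off. Agent $luther$ defuses the bomb iff he cuts the red wire when it is on, or the green wire when it is off. Concurrently, $benji$ either radios the state of the fail-safe or stays mute. Agent $luther$ knows which wire he cuts and whether $benji$ speaks, but he knows the state only if $benji$ speaks. In fact the fail-safe is on, $benji$ speaks, and $luther$ cuts the red wire.
\end{example}

To analyze the example we recall the framework of \cite{ab}. Throughout, $Ags=\{1,\dots,N\}$ with $N\geq1$. The language $\LL_{\mathsf{KX}}$ is built from countably many variables with $\neg$, $\wedge$, and the operators $\Box$, $X$, $Y$, $[\alpha]$, $[Ags]$, $K_\alpha$. The duals of $\Box$ and $[\alpha]$ are $\Diamond$ and $\langle\alpha\rangle$. The dual of any other operator $O$ is written $\widehat O$.

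\begin{definition}[Epistemic branching discrete-time (BDT) frames]
A \emph{BDT frame} is a tuple $\langle T,\sqsubset,\Ch,\{\sim_\alpha\}_{\alpha\in Ags}\rangle$ as follows.
\begin{itemize}
\item $\sqsubset$ is a strict partial order without backward branching on a non-empty set $T$ of \emph{moments}. Maximal chains are \emph{histories}, and $H_m$ is the set of histories through $m$. A \emph{situation} is a pair $\langle m,h\rangle$ with $h\in H_m$. Each $m\in h$ has an immediate successor $m^{+h}$ and an immediate predecessor $m^{-h}$ in $h$.
\item $\Ch^m_\alpha$ partitions $H_m$ into \emph{$\alpha$-cells}. Histories that share a moment after $m$ lie in the same $\alpha$-cell $(\mathtt{NC})$. Any cells at $m$, one for each agent, have non-empty intersection $(\mathtt{IA})$. These intersections are the \emph{joint cells}.
\item $\sim_\alpha$ is an equivalence relation on situations, and $\langle m,h\rangle\sim_\alpha\langle n,g\rangle$ implies $\langle m^{-h},h\rangle\sim_\alpha\langle n^{-g},g\rangle$ $(\mathtt{NoF})$.
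\end{itemize}
The frame is \emph{uniform} if, whenever $\langle m,h\rangle\sim_\alpha\langle n,g\rangle$, every situation at $m$ is $\sim_\alpha$-related to some situation at $n$.
\end{definition}

A valuation assigns a set of situations to each variable. At $\langle m,h\rangle$, the operators $\Box$, $[\alpha]$, and $[Ags]$ keep $m$ fixed and quantify over $H_m$, the $\alpha$-cell of $h$, and the joint cell of $h$, respectively. The operators $X$ and $Y$ move to $\langle m^{+h},h\rangle$ and $\langle m^{-h},h\rangle$, and $K_\alpha$ quantifies over the $\sim_\alpha$-class. Uniformity is absent from the definition of frames in \cite{ab} but is adopted in the proof system there, so we keep track of both classes.

Most of our frames involve just one decision.

\begin{definition}[One-round frames]
Let $\Omega\neq\emptyset$ carry equivalence relations $E$, $A_\alpha\subseteq E$, and $F_\alpha$. Suppose that any $A_\alpha$-classes inside one $E$-class, one for each agent, intersect. The associated \emph{one-round frame} has the moments $(t,\Omega)$ for integers $t<0$, the moments $(0,C)$ for $E$-classes $C$, and the moments $(t,\{\omega\})$ for $t>0$ and $\omega\in\Omega$. We put $(t,C)\sqsubset(t',C')$ iff $t<t'$ and $C\supseteq C'$. Thus situations correspond to pairs $(t,\omega)\in\mathbb Z\times\Omega$.

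Choices are given by $A_\alpha$ at time $0$ and are trivial at other times. The relation $\sim_\alpha$ links only simultaneous situations. It is universal at each negative time, is $F_\alpha$ at time $0$, and is the identity at positive times.
\end{definition}

This is a BDT frame, and it is uniform if every $F_\alpha$ commutes with $E$.

For Example~\ref{ex}, take $\Omega=\{\mathit{on},\mathit{off}\}\times\{\mathit{red},\mathit{green}\}\times\{\mathit{speak},\mathit{mute}\}$. The first coordinate gives the moment, the second $luther$'s choice, and the third $benji$'s. The only non-trivial classes of $F_{luther}$ are the two sets $\{(\mathit{on},w,\mathit{mute}),(\mathit{off},w,\mathit{mute})\}$. Let $s$ mean that the bomb has been defused. At time $0$, $\Int_{luther}s$ holds at $(\mathit{on},\mathit{red},\mathit{speak})$. It fails at $(\mathit{on},\mathit{red},\mathit{mute})$, which lies in the same cell of $luther$. So he knows \emph{ex interim} that he will defuse the bomb, but he does not know \emph{ex interim} that he knows this.

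\section{The Four Notions without the Knowledge Operator}\label{s:laws}

Put $D_\alpha\phi:=K_\alpha[\alpha]\phi$. This is equivalent to $\Int_\alpha Y\phi$, so it expresses \emph{ex interim} knowledge of the present situation, or knowingly doing.

\begin{definition}[Syntax]
Besides variables and Boolean connectives,
\begin{itemize}
\item $\LL_D$ has the primitive operators $\Box$, $X$, $Y$, $[\alpha]$, $[Ags]$, $D_\alpha$;
\item $\LL_4$ has the primitive operators $\Ant_\alpha$, $\Int_\alpha$, $\Post_\alpha$, $\How_\alpha$;
\item $\LL_0$ has only the operators $D_\alpha$.
\end{itemize}
\end{definition}

None of these languages defines $K_\alpha$. In a one-round frame with $E$ and all $A_\alpha$ universal, the interpretation of $\LL_D$ does not depend on $F_\alpha$, and we now show that $\LL_D$ subsumes $\LL_4$.

\medskip\noindent\textbf{Definability.} Call a formula \emph{moment-determinate} if its truth value never differs between situations at the same moment.

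\begin{proposition}
The following are valid on all BDT frames:
\begin{align*}
\Ant_\alpha\phi&\leftrightarrow\Box D_\alpha\Box X\phi,&
\Int_\alpha\phi&\leftrightarrow D_\alpha X\phi,\\
\Post_\alpha\phi&\leftrightarrow XD_\alpha Y[Ags]X\phi,&
\How_\alpha\phi&\leftrightarrow\Box D_\alpha\Diamond D_\alpha X\phi.
\end{align*}
\end{proposition}
\begin{proof}
A moment-determinate $\psi$ is equivalent to $[\alpha]\psi$, so $K_\alpha\psi$ is equivalent to $D_\alpha\psi$. Formulas that begin with $\Box$ or $\Diamond$ are moment-determinate, and by $(\mathtt{NC})$ so are those that begin with $Y[Ags]$.\qed
\end{proof}

Thus $\LL_D$ is, up to definitions, the language of \cite{ab} with the four notions in place of $K_\alpha$.

\medskip\noindent\textbf{Weak introspection.} The \emph{$\alpha$-subjective} formulas form the least set that contains every $\LL_D$-formula $D_\alpha\phi$ and is closed under $\neg$, $\wedge$, and $Y$.

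\begin{proposition}\label{p:wi}
Let $\chi$ be $\alpha$-subjective. Then $(WI)$ is valid on all BDT frames, and $(WU)$ is valid on the uniform ones:
\[
(WI)\quad\chi\to D_\alpha\langle\alpha\rangle\chi,
\qquad\qquad
(WU)\quad\Diamond\chi\to D_\alpha\Diamond\chi.
\]
\end{proposition}
\begin{proof}
By induction, using $(\mathtt{NoF})$ for $Y$, the truth value of $\chi$ is constant on $\sim_\alpha$-classes. So $\chi$ implies $K_\alpha\chi$, which implies $K_\alpha[\alpha]\langle\alpha\rangle\chi$. On uniform frames, $\Diamond K_\alpha\chi$ implies $K_\alpha\Diamond\chi$, which is equivalent to $D_\alpha\Diamond\chi$.\qed
\end{proof}

In Example~\ref{ex}, then, $luther$ does know \emph{ex interim} that his choice is \emph{compatible} with his having the knowledge he has. Since $\langle\alpha\rangle\chi$ implies $\hD_\alpha\chi$, we also obtain laws in $\LL_0$. For $k\geq0$ they are
\[
(WB_{\alpha,k})\qquad \chi\to D_\alpha\hD_\alpha\chi,
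\quad\text{where }\chi=D_\alpha p_0\wedge\bigwedge_{1\leq j\leq k}\hD_\alpha p_j.
\]

\medskip\noindent\textbf{Know-how.} For $n\geq0$, let $\sigma_n:=\How_1p_0\wedge\bigwedge_{0\leq c\leq n}\hAnt_1p_c$. The following $\LL_4$-formula is valid on all BDT frames:
\[
(H_n)\qquad\hAnt_1\sigma_n\to\hAnt_1(\sigma_n\wedge\Int_1p_0).
\]
Indeed, $\sigma_n$ is moment-determinate and implies $\Diamond\Int_1p_0$. Moreover, $\Ant_1$ quantifies over the immediate successors of all situations at certain moments. If its range includes one situation at a moment, it therefore includes them all.

\medskip\noindent\textbf{Three agents.} If $N\geq3$, then by $(\mathtt{IA})$ the formula $\langle1\rangle\chi$ implies $\langle2\rangle\langle3\rangle\chi$. Hence $(WI)$ gives the law
\[
D_1p\to D_1\hD_2\hD_3D_1p.
\]
This does not follow from the laws of the individual operators $D_\alpha$. To see this, interpret $D_1$ as $D_{luther}$ in Example~\ref{ex}, and interpret the other operators by the identity relation. The individual laws are preserved, but the formula becomes $D_1p\to D_1D_1p$, which fails.

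\section{Axiomatization}

For $\LL_D$ and $\LL_0$, derivability has its usual meaning for normal modal logics \cite{brv}. We may use tautologies, the distribution axioms, \emph{Modus Ponens}, Substitution, and Necessitation. Since $\How_\alpha$ is not normal, in $\LL_4$ we replace distribution by the rules that infer $O\phi\to O\psi$ from $\phi\to\psi$.

\begin{definition}[Proof systems for $\LL_D$]
The system $\Lambda_D$ has the following axioms.
\begin{itemize}
\item \emph{(Action and time)} $\mathbf{S5}$ for $\Box$, $[\alpha]$, and $[Ags]$, together with
\begin{gather*}
YXp\leftrightarrow p,\qquad XYp\leftrightarrow p,\qquad
Xp\leftrightarrow\neg X\neg p,\qquad Yp\leftrightarrow\neg Y\neg p,\\
\Box p\to[\alpha]p,\qquad[\alpha]p\to[Ags]p,\qquad[Ags]Xp\to[Ags]X\Box p,\\
\textstyle\bigwedge_{\alpha}\Diamond[\alpha]p_\alpha\to\Diamond\bigwedge_{\alpha}[\alpha]p_\alpha,
\end{gather*}
and also $[Ags]p\to[1]p$ if $N=1$.
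\item \emph{(Knowledge)} $D_\alpha p\to[\alpha]p$, and $(WI)$ for all $\alpha$-subjective $\chi$.
\end{itemize}
The system $\Lambda_D^u$ adds $(WU)$ for all $\alpha$-subjective $\chi$.
\end{definition}

\begin{theorem}\label{t:D}
$\Lambda_D$ is sound and strongly complete for BDT frames, and $\Lambda_D^u$ is sound and strongly complete for uniform BDT frames.
\end{theorem}

The proof (Appendix~\ref{a:D}) has two steps. First we recover an indistinguishability relation in the canonical model, as agreement on subjective formulas. Then we unravel that model into a BDT model. The number of choices is not bounded, and we do not use the completeness theorem of \cite{ab}.

Because of their side condition, $(WI)$ and $(WU)$ each stand for infinitely many axioms. An infinite list is unavoidable, even if choices are bounded.

\begin{theorem}\label{t:nonfin}
Let $\mathcal C$ be a class of BDT frames that contains every uniform frame with at most two joint cells at each moment.
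\begin{enumerate}
\item[(a)] No finite set of $\LL_D$-formulas valid on $\mathcal C$ derives all the laws $(WB_{1,k})$. Hence the $\LL_D$-logic of $\mathcal C$ is not finitely axiomatizable.
\item[(b)] No set of $\LL_4$-formulas valid on $\mathcal C$ and using only finitely many variables derives all the laws $(H_n)$. Hence the $\LL_4$-logic of $\mathcal C$ has no axiomatization in finitely many variables.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:nonfin}. We turn to $\LL_0$, where independence of agency has to be expressed by epistemic means. Let $Q=\{0,1\}^{Ags}$, with constant vertices $\mathbf0$ and $\mathbf1$. For $e,e'\in Q$, write $e\approx^\alpha_\beta e'$ iff $\beta=\alpha$ or $e_\beta=e'_\beta$. This describes a game in which $\alpha$'s action is fixed and each other agent has two actions. Let $At_k$ be the set of the $2^k$ \emph{state descriptions} $\pm p_1\wedge\dots\wedge\pm p_k$.

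\begin{definition}[Proof system for $\LL_0$]
The system $\Lambda_0$ has the axioms $(T)$ $D_\alpha p\to p$ and, for $k\geq1$,
\[
(Cube_{\alpha,k})\qquad\chi\to D_\alpha\bigvee_{\ell:Q\to At_k}\delta_\ell.
\]
Here $\chi$ is a conjunction of some of $D_\alpha p_1,\dots,D_\alpha p_k$, each possibly negated, and
\[
\delta_\ell:=\ell(\mathbf1)\wedge\hD_\alpha\bigl(\chi\wedge\ell(\mathbf0)\bigr)\wedge
\bigwedge_{\beta\in Ags}\ \bigwedge_{e\approx^\alpha_\beta e'}
\hD_\alpha\bigl(\ell(e)\wedge\hD_\beta\ell(e')\bigr).
\]
\end{definition}

A logic is \emph{canonical} if it is valid on its canonical frame, and a formula is canonical if the logic it axiomatizes is. All Sahlqvist formulas are canonical \cite{brv}.

\begin{theorem}\label{t:pure}
For every $N$, the system $\Lambda_0$ is sound and complete for the class of all BDT frames. Its logic is decidable and canonical.
\end{theorem}

\begin{theorem}\label{t:three}
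Consider the $\LL_0$-logic of the class of all BDT frames.
\begin{enumerate}
\item[(a)] For every $N$, it has no axiomatization in finitely many variables.
\item[(b)] For $N\leq2$, it is axiomatized by the Sahlqvist formulas $(T)$ and $(WB_{\alpha,k})$, for $\alpha\in Ags$ and $k\geq0$.
\item[(c)] For $N\geq3$, each of its axiomatizations contains infinitely many non-canonical formulas.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{a:pure}. The threshold arises because, with one agent's action fixed, two further agents are needed to span a square of outcomes. We build frames from graphs so that one required square is missing, and so that the cube axioms can detect this only by colouring the graph.

\section{Conclusion}

The flexibility of the definitions in \cite{ab} has a precise effect on their logic. \emph{Ex interim} knowledge keeps only a weak form of introspection, and in the presence of the stit and temporal operators this accounts for the laws of all four notions. These laws have no finite basis. For knowingly doing alone, a third agent also rules out a basis of canonical formulas. We have not given a proof system that stays within $\LL_4$, and we leave open the analogues of Theorems~\ref{t:pure} and~\ref{t:three} for uniform frames.

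\appendix

\section{Soundness and Completeness of $\Lambda_D$ and $\Lambda_D^u$}\label{a:D}

The axioms for action and time are standard validities. The axiom $D_\alpha p\to[\alpha]p$ holds by reflexivity of $\sim_\alpha$, and Proposition~\ref{p:wi} covers the rest. For completeness, fix either system.

\subsection{The canonical model}

Let $W$ be the set of maximal consistent sets. Let $E$, $A_\alpha$, $G$, $R_\alpha$ be the canonical relations of $\Box$, $[\alpha]$, $[Ags]$, $D_\alpha$, and let $\nu x=\{\phi:X\phi\in x\}$. The axioms for action and time are Sahlqvist, and they give these facts:
\begin{itemize}
\item $\nu$ is a bijection of $W$, with inverse $x\mapsto\{\phi:Y\phi\in x\}$;
\item $G\subseteq A_\alpha\subseteq E$ are equivalence relations, and $G=A_1$ if $N=1$;
\item any $A_\alpha$-classes inside one $E$-class, one for each agent, intersect.
\end{itemize}
Define $xF_\alpha y$ iff $x$ and $y$ contain the same $\alpha$-subjective formulas.

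\begin{lemma}\label{l:can}
\begin{enumerate}
\item[(a)] $xR_\alpha y$ iff $xF_\alpha wA_\alpha y$ for some $w$.
\item[(b)] $(\nu x)E(\nu y)$ implies $xGy$, and $(\nu x)F_\alpha(\nu y)$ implies $xF_\alpha y$.
\item[(c)] For $\Lambda_D^u$: if $xF_\alpha y$ and $xEx'$, then $x'F_\alpha y'$ and $yEy'$ for some $y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Suppose $xF_\alpha wA_\alpha y$ and $D_\alpha\phi\in x$. Then $D_\alpha\phi\in w$, so $[\alpha]\phi\in w$ and $\phi\in y$. Conversely, suppose $xR_\alpha y$. By $(WI)$, $\langle\alpha\rangle\chi\in y$ for every $\alpha$-subjective $\chi\in x$. These $\chi$ are closed under conjunction, so together with $\{\psi:[\alpha]\psi\in y\}$ they extend to some $w\in W$. Then $yA_\alpha w$. Also $xF_\alpha w$, because subjective formulas are closed under negation.

(b) Suppose $(\nu x)E(\nu y)$ and $[Ags]\phi\in x$. Then $x$ contains $[Ags]XY\phi$, hence $[Ags]X\Box Y\phi$, hence $X\Box Y\phi$. So $Y\phi\in\nu y$ and $\phi\in y$. For the second claim, $\chi\in x$ iff $Y\chi\in\nu x$, and $Y\chi$ is subjective whenever $\chi$ is.

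(c) Let $\chi\in x'$ be $\alpha$-subjective. Then $\Diamond\chi\in x$, so $D_\alpha\Diamond\chi\in x$ by $(WU)$. This formula is subjective, so it lies in $y$, whence $\Diamond\chi\in y$. Therefore all these $\chi$, together with $\{\psi:\Box\psi\in y\}$, extend to a suitable $y'$.\qed
\end{proof}

For an equivalence relation $B$ on $W$ and $t\in\mathbb Z$, write $xB^ty$ iff $(\nu^tx)B(\nu^ty)$, and let $B^t(x)$ be the class of $x$. Then
\[
E^{t+1}\subseteq G^t\subseteq A_\alpha^t\subseteq E^t
\qquad\text{and}\qquad F_\alpha^{t+1}\subseteq F_\alpha^t.
\]

\begin{lemma}\label{l:lim}
If $x_{t-1}E^tx_t$ for all $t\in\mathbb Z$, then the sets $E^{t+1}(x_t)$ decrease as $t$ increases, and their intersection is non-empty.
\end{lemma}
\begin{proof}
We have $E^{t+1}(x_t)\subseteq E^t(x_t)=E^t(x_{t-1})$. A class $E^t(x)$ consists of the members of $W$ that include $\{X^t\psi:\Box\psi\in\nu^tx\}$, where $X^t$ means $Y^{-t}$ if $t<0$. Our classes are non-empty and nested, so the union of their defining sets of formulas is consistent. Extend it to a member of $W$.\qed
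\end{proof}

\subsection{Plays}

The relation $G$ may be smaller than $\bigcap_\alpha A_\alpha$. We repair this by letting the agents cast votes whose sum selects a $G$-class, as in \cite{schw,lorini,ab}.

Give $W$ the structure of an abelian group, and fix a choice function $\varepsilon$ on its non-empty subsets. For $g:Ags\to W$, write $\Sigma g=\sum_\alpha g(\alpha)$. For non-empty $C\subseteq W$, let $o(g,C)=\Sigma g$ if $\Sigma g\in C$, and $o(g,C)=\varepsilon(C)$ otherwise. Put $C^t(x)=\bigcap_\alpha A^t_\alpha(x)$.

\begin{definition}[Plays]
A \emph{move at $t$} is a pair $(g,x)$ such that $x\,G^t\,o(g,C^t(x))$. The \emph{action} of $\alpha$ in this move is $(g(\alpha),A^t_\alpha(x))$. A \emph{play} is a sequence $b=(g_t,x_t)_{t\in\mathbb Z}$ where each $(g_t,x_t)$ is a move at $t$ and $x_{t-1}E^tx_t$.
\end{definition}

By Lemma~\ref{l:lim}, we can choose $\pi(b)\in\bigcap_tE^{t+1}(x_t)$ for each play $b$, with $\pi(b)=x$ whenever $x_t=x$ for all large $t$. In particular $\pi(b)\,G^t\,x_t$ for all $t$. Let $b|t$ be the restriction of $b$ to the times before $t$.

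If $\Sigma g=x$, then $(g,x)$ is a move at every time. Repeating such a move forever gives the following extension property.
\begin{itemize}
\item[$(*)$] If $(g,x)$ is a move at $t$ with $xE^tx_t$, then some play $b'$ with $b'|t=b|t$ has this move at $t$ and satisfies $\pi(b')=x$.
\end{itemize}

We now define a BDT model. Its moments are the restrictions $b|t$, ordered by proper extension. A maximal chain is downward closed and has no last element, so it contains one moment for each $t$, and its union is a play. Thus histories correspond to plays, and situations to pairs $(t,b)$. Two plays through $b|t$ lie in the same $\alpha$-cell iff $\alpha$ has the same action in their moves at $t$. We set $(t,b)\sim_\alpha(t',b')$ iff $t=t'$ and $\pi(b)F^t_\alpha\pi(b')$. A variable $p$ is true at $(t,b)$ iff $p\in\nu^t\pi(b)$.

\begin{lemma}\label{l:onto}
The map $\pi$ is onto $W$. For each play $b$ and time $t$, it maps
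\begin{enumerate}
\item[(a)] the plays through $b|t$ onto $E^t(\pi(b))$;
\item[(b)] the joint cell of $b$ at $b|t$ onto $G^t(\pi(b))$;
\item[(c)] the $\alpha$-cell of $b$ at $b|t$ onto $A^t_\alpha(\pi(b))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Constant plays show that $\pi$ is onto. The three classes of $\pi(b)$ are those of $x_t$. Let $b'$ be a play through $b|t$ with move $(g',x')$ at $t$, so that $\pi(b')\,G^t\,x'$.

(a) We have $x'E^tx_{t-1}E^tx_t$. Conversely, given $xE^tx_t$, apply $(*)$ with any $g$ whose sum is $x$.

(b) If $b'$ lies in the joint cell of $b$, then $g'=g_t$ and $C^t(x')=C^t(x_t)$. So $x'$ and $x_t$ are $G^t$-related to the same point. Conversely, if $xG^tx_t$, then $(g_t,x)$ is a move with the same actions as $(g_t,x_t)$, and $(*)$ applies.

(c) If $b'$ lies in the $\alpha$-cell of $b$, then $x'A^t_\alpha x_t$. For $N=1$ the converse is (b). For $N\geq2$, given $xA^t_\alpha x_t$, choose $g$ with $g(\alpha)=g_t(\alpha)$ and $\Sigma g=x$, and apply $(*)$.\qed
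\end{proof}

\begin{lemma}
The construction gives a BDT model, which is uniform in the case of $\Lambda_D^u$.
\end{lemma}
\begin{proof}
Plays that share a moment after $b|t$ have the same move at $t$, which gives $(\mathtt{NC})$. The inclusion $F^{t+1}_\alpha\subseteq F^t_\alpha$ gives $(\mathtt{NoF})$.

For $(\mathtt{IA})$, take an action $(g(\alpha),c_\alpha)$ available at $b|t$ for each $\alpha$. Each $c_\alpha$ is an $A^t_\alpha$-class inside $E^t(x_t)$, so $C=\bigcap_\alpha c_\alpha$ is non-empty. For $x=o(g,C)$ we have $C^t(x)=C$. Thus $(g,x)$ is a move with the given actions, and $(*)$ applies.

Uniformity follows from Lemmas~\ref{l:can}(c) and~\ref{l:onto}(a).\qed
\end{proof}

\begin{lemma}[Truth Lemma]
A formula $\phi$ of $\LL_D$ is true at $(t,b)$ iff $\phi\in\nu^t\pi(b)$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. The cases of variables, Boolean connectives, $X$, and $Y$ are immediate. Those of $\Box$, $[Ags]$, and $[\alpha]$ follow from Lemma~\ref{l:onto} and the existence lemma for canonical relations.

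The operator $D_\alpha$ quantifies over the situations reached by $\sim_\alpha$ followed by a step within an $\alpha$-cell. By surjectivity of $\pi$ and Lemma~\ref{l:onto}(c), the map $\nu^t\pi$ sends these onto $\{y:\nu^t\pi(b)\,F_\alpha\,w\,A_\alpha\,y\text{ for some }w\}$. By Lemma~\ref{l:can}(a), this is the set of $R_\alpha$-successors of $\nu^t\pi(b)$, so the existence lemma applies again.\qed
\end{proof}

Every consistent set is included in some $\pi(b)$ and is then true at $(0,b)$. This proves Theorem~\ref{t:D}.

\section{Absence of Finite Axiomatizations}\label{a:nonfin}

For each part of Theorem~\ref{t:nonfin} we build a structure that refutes one law. Under any valuation, it agrees on the proposed axioms with a model based on a frame in $\mathcal C$.

\subsection{The language $\LL_D$}

Let $\Delta$ be a finite set of $\LL_D$-formulas valid on $\mathcal C$. Choose $k$ so that each member has at most $k$ subformulas of the form $D_1\psi$. Put $C=\{1,\dots,k+2\}$ and $\star=(C,1,1)$, and let
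\[
\Omega=\{(S,c,i):S\subsetneq C,\ c\in C,\ i\in\{0,1\},\text{ and }c\in S\text{ if }i=1\}\cup\{\star\}.
\]
For each $Z$ with $1\in Z\subsetneq C$, define a one-round frame $\mathcal F_Z$ on $\Omega$ as follows.
\begin{itemize}
\item $E$ is equality of $c$, and $A_1$ is equality of $(c,i)$.
\item $F_1$ is equality of $S$, except that $\star$ counts as having first coordinate $Z$.
\item For $\beta\neq1$, $A_\beta=E$ and $F_\beta$ is universal.
\end{itemize}
Every $F_\alpha$-class meets every $E$-class, so $\mathcal F_Z$ is uniform. It has at most two joint cells at each moment, and thus belongs to $\mathcal C$.

At $(0,(S,c,i))$ with $S\neq C$, the operator $D_1$ ranges over the time-$0$ situations in
\[
U_S=\{(S',c',i')\in\Omega:i'=0\text{ or }c'\in S\}.
\]
This includes the case $S=Z$, because $1\in Z$. At $(0,\star)$ it ranges over $U_Z$. This last set is the only part of the interpretation of $\LL_D$ that depends on $Z$. Let $\mathcal N$ be the Kripke frame for $\LL_D$ on $\mathbb Z\times\Omega$ obtained by replacing that set with $U_C=\Omega$.

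Take $\phi\in\Delta$ and a valuation on $\mathcal N$. For each subformula $D_1\psi$ of $\phi$ that is false at $(0,\star)$, choose a time-$0$ point where $\psi$ fails. Let $Z$ consist of $1$ and the second coordinates of these points. Then $|Z|\leq k+1$, so $Z\neq C$, and $U_Z$ contains all the chosen points.

By induction, each subformula of $\phi$ has the same truth set in $\mathcal N$ and in $\mathcal F_Z$. The only case to check is $D_1\psi$ at $(0,\star)$. If it is true in $\mathcal N$, it stays true on the smaller range $U_Z$. If it is false, its witness is retained. Hence $\mathcal N$ validates $\Delta$ and everything derivable from it.

Now make $p_0$ true everywhere, and for $c\in C$ make $p_c$ true exactly at the time-$0$ points of the form $(S,c,1)$. At time $0$, the antecedent of $(WB_{1,k+2})$ holds only at $\star$. But $\star$ sees $(\emptyset,1,0)$, which does not see $\star$. So $\mathcal N$ refutes $(WB_{1,k+2})$. This proves Theorem~\ref{t:nonfin}(a).

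\subsection{The language $\LL_4$}

Let $\Delta$ be a set of $\LL_4$-formulas in $k$ variables, valid on $\mathcal C$. Put $n=2^k+2$, $C=\{0,\dots,n\}$, and $\star=(C,1)$, and let
\[
\Omega=\{(S,c):\{0,1\}\subseteq S\subsetneq C,\ c\in S\}\cup\{\star\}.
\]
Define a structure $\mathcal N$ on the disjoint union $\{r\}\cup\Omega\cup C$ by the following truth conditions, where $O$ is any operator of $\LL_4$.
\begin{itemize}
\item At $r$, $O\phi$ holds iff $\phi$ holds throughout $\Omega$.
\item At $c\in C$, $O\phi$ holds iff $\phi$ holds at $c$.
\item At $(S,c)$, the formulas $\Ant_\alpha\phi$, and also $\Int_\beta\phi$ and $\How_\beta\phi$ for $\beta\neq1$, hold iff $\phi$ holds throughout $S$.
\item At $(S,c)$, the formulas $\Int_1\phi$ and $\Post_\alpha\phi$ hold iff $\phi$ holds throughout whichever of $\{0\}$ and $S\setminus\{0\}$ contains $c$. The formula $\How_1\phi$ holds iff $\phi$ holds throughout at least one of these two sets.
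\end{itemize}
All the rules for $\LL_4$ preserve validity on $\mathcal N$.

Fix a valuation of the $k$ variables. Two distinct points $d,d'\in C\setminus\{0,1\}$ agree on these variables, and hence on all formulas built from them. Put $Z=C\setminus\{d\}$, and define a one-round frame on $\Omega$ as follows.
\begin{itemize}
\item $E$ is equality of first coordinates, where $\star$ counts as having first coordinate $Z$.
\item $A_1$ splits each $E$-class according to whether the second coordinate is $0$.
\item $A_\beta=E$ for $\beta\neq1$, and every $F_\alpha$ is the identity.
\end{itemize}
This frame is uniform and belongs to $\mathcal C$. Map its situations at times $t\geq-1$ onto $\mathcal N$ by
\[
(-1,\omega)\mapsto r,\qquad(0,\omega)\mapsto\omega,\qquad(t,(S,c))\mapsto c\quad(t>0),
\]
and pull the valuation back, extending it arbitrarily to earlier times.

The map preserves truth of formulas in the $k$ variables, by induction. At time $-1$ every operator acts as $\Box X$, and at positive times as $X$. At time $0$, the operators $\Ant_\alpha$, $\Int_\alpha$, $\Post_\alpha$, $\How_\alpha$ act as $\Box X$, $[\alpha]X$, $[1]X$, $\Diamond[\alpha]X$, respectively. This reproduces the conditions of $\mathcal N$, except that $Z$ replaces $C$ at $\star$. That change has no effect, since $d'\in Z\setminus\{0\}$ satisfies the same formulas as $d$. Hence $\mathcal N$ validates $\Delta$.

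Finally, make each $p_c$ true only at $c$. Within $\Omega$, the formula $\sigma_n$ holds only at $\star$, where $\Int_1p_0$ is false. So $(H_n)$ fails at $r$. This proves Theorem~\ref{t:nonfin}(b).

\section{The Logic of Knowingly Doing}\label{a:pure}

\subsection{Soundness and completeness of $\Lambda_0$}

\begin{definition}[Cube frames]
Let $\langle W,\{R_\alpha\}_{\alpha\in Ags}\rangle$ be a Kripke frame for $\LL_0$, and write $R_\alpha(x)$ for the set of successors of $x$. An \emph{$\alpha$-cube} is a map $c:Q\to W$ such that $e\approx^\alpha_\beta e'$ implies $c(e)R_\beta c(e')$, for all $\beta$. It \emph{serves} a pair $xR_\alpha y$ if $R_\alpha(c(\mathbf0))=R_\alpha(x)$ and $c(\mathbf1)=y$. A \emph{cube frame} is a reflexive frame in which every pair $xR_\alpha y$ is served by an $\alpha$-cube.
\end{definition}

If the frame is reflexive and $R_\alpha$ is an equivalence relation, then each pair $xR_\alpha y$ is served by the constant cube at $y$.

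\begin{lemma}\label{l:sound}
\begin{enumerate}
\item[(a)] The situations of a BDT frame, with the relations that interpret the $D_\alpha$, form a cube frame.
\item[(b)] Let $\chi$ be as in $(Cube_{\alpha,k})$. In any Kripke model, if $\chi$ holds at $x$ and an $\alpha$-cube serves $xR_\alpha y$, then some $\delta_\ell$ holds at $y$. Hence cube frames validate $\Lambda_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Reflexivity is clear. Let $xR_\alpha y$, so that $x\sim_\alpha w$ for some $w$ in the $\alpha$-cell of $y$. Then $R_\alpha(w)=R_\alpha(x)$. By $(\mathtt{IA})$, choose $c(e)$ in that $\alpha$-cell so that, for each $\beta\neq\alpha$, it lies in the $\beta$-cell of $w$ if $e_\beta=0$ and in that of $y$ if $e_\beta=1$. We may take $c(\mathbf0)=w$ and $c(\mathbf1)=y$. Situations in one $\beta$-cell are $R_\beta$-related, so $c$ is an $\alpha$-cube.

(b) Let $\ell(e)$ be the state description true at $c(e)$. Every $c(e)$ is an $R_\alpha$-successor of $y$. Also $\chi$ holds at $c(\mathbf0)$, since this point has the same $R_\alpha$-successors as $x$. So the cube witnesses each conjunct of $\delta_\ell$.\qed
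\end{proof}

\begin{lemma}\label{l:compl}
Every $\Lambda_0$-consistent formula with $k$ subformulas is satisfiable at time $0$ of a one-round frame with $|\Omega|\leq N\cdot2^{k2^N}\cdot2^N$.
\end{lemma}
\begin{proof}
Let $\psi_1,\dots,\psi_k$ be the subformulas. A \emph{type} is a consistent conjunction $\pm\psi_1\wedge\dots\wedge\pm\psi_k$. Write $\psi_j\in\tau$ if $\psi_j$ occurs positively in the type $\tau$. Put $\tau R_\beta\tau'$ iff $\tau\wedge\hD_\beta\tau'$ is consistent. These relations are reflexive by $(T)$. If $\tau R_\beta\tau'$ and $D_\beta\psi\in\tau$, then $\psi\in\tau'$.

Let $\Omega$ consist of the triples $(\alpha,c,e)$, where $c$ is an $\alpha$-cube of types and $e\in Q$. The type of such a triple is $c(e)$. Define the relations as follows.
\begin{itemize}
\item $E$ is equality of $(\alpha,c)$.
\item $A_\beta$ relates $(\alpha,c,e)$ to $(\alpha,c,e')$ iff $e\approx^\alpha_\beta e'$.
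\item $F_\beta$ relates triples whose types agree on all subformulas $D_\beta\psi$.
\end{itemize}
Independence holds, since within an $E$-class one agent has a single cell and the others control distinct coordinates. A variable is true at $(0,\omega)$ iff it belongs to the type of $\omega$. We show by induction that the same holds for all subformulas. Only the case of $D_\beta\psi$ needs an argument. Let $\omega$ have type $\tau$.

Suppose $D_\beta\psi\in\tau$ and $\omega F_\beta\omega'A_\beta\omega''$. The type of $\omega'$ contains $D_\beta\psi$ and is $R_\beta$-related to the type of $\omega''$. So the latter contains $\psi$.

Suppose $D_\beta\psi\notin\tau$. Let $\chi$ be the conjunction of the subformulas of the form $D_\beta\psi_j$, with the signs they have in $\tau$. Then $\chi\wedge\hD_\beta\neg\psi$ is consistent. By $(Cube_{\beta,k})$ with $\psi_j$ substituted for $p_j$, some formula $\neg\psi\wedge\delta_\ell$ is consistent. Under this substitution, the last group of conjuncts of $\delta_\ell$ shows that each $\ell(e)$ is a type and that $\ell$ is a $\beta$-cube. The second conjunct shows that $\ell(\mathbf0)$ is consistent with $\chi$, and the first shows that $\psi\notin\ell(\mathbf1)$. Therefore
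\[
\omega\ F_\beta\ (\beta,\ell,\mathbf0)\ A_\beta\ (\beta,\ell,\mathbf1),
\]
and $\psi$ fails at the last point.

Constant cubes show that every type occurs in $\Omega$. In particular, a type containing the given formula occurs.\qed
\end{proof}

The two lemmas give soundness and completeness. They also give decidability, since an $\LL_0$-formula evaluated at time $0$ inspects only time $0$. Finally, they show that $\Lambda_0$ axiomatizes the logic of cube frames. This class is first-order definable, and the logic of such a class is canonical by Fine's theorem \cite{fine}. This proves Theorem~\ref{t:pure}.

\subsection{Finitely many variables}

Suppose that $\Delta$ axiomatizes $\Lambda_0$ using $k\geq1$ variables, and put $n=4^k+1$. Consider the frame with points $x$, $y$, $d$, and $z_j,w_j$ for $1\leq j\leq n$. For $\beta\neq1$, let $R_\beta$ be universal. Let $R_1$ contain all pairs except
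\[
(x,d),\qquad(y,x),\qquad(w_j,d),\qquad(w_j,z_j)\qquad(1\leq j\leq n).
\]

Given a valuation of the $k$ variables, there are $i\neq j$ such that $z_i$ agrees with $z_j$ and $w_i$ agrees with $w_j$. Identify the first two as a point $z$ and the second two as a point $w$. Identified points have successor sets with the same image, so the quotient map is a bounded morphism of models. In the quotient, $w$ has the same $R_1$-successors as $x$.

For each point $a$ of the quotient there is now a point $a'$ with $R_1(a')=R_1(a)$ that is an $R_1$-successor of every point. Take $a'=z$ if $a$ is $d$ or a $z$-point, take $a'=w$ if $a=x$, and take $a'=a$ otherwise. A pair $aR_1b$ is then served by the cube that sends $\mathbf0$ to $a'$ and all other vertices to $b$. So the quotient is a cube frame, and $\Delta$ is true throughout the original model. As the valuation was arbitrary, the original frame validates $\Delta$, and hence $\Lambda_0$.

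Now make $p_0$ false only at $d$, and make $p_j$ true only at $z_j$ for $j\geq1$. The antecedent of $(WB_{1,n})$ holds only at $x$. Since $x$ sees $y$ and $y$ does not see $x$, this law fails. The contradiction proves Theorem~\ref{t:three}(a).

\subsection{One or two agents}

The formulas $(T)$ and $(WB_{\alpha,k})$ are valid by Section~\ref{s:laws}. By Lemma~\ref{l:sound}(b), it suffices to show that for $N\leq2$ the canonical frame of their logic is a cube frame.

Let $xR_\alpha y$ in that frame, and let $\Theta$ consist of the members of $x$ of the forms $D_\alpha\psi$ and $\hD_\alpha\psi$. Each finite conjunction $\chi$ from $\Theta$ is equivalent to an instance of the antecedent of some $(WB_{\alpha,k})$, so $\hD_\alpha\chi\in y$. Hence $\Theta\cup\{\psi:D_\alpha\psi\in y\}$ extends to a maximal consistent set $w$. Then $yR_\alpha w$ and $R_\alpha(w)=R_\alpha(x)$, so also $wR_\alpha y$.

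Let $\beta$ be the other agent if $N=2$, and let $\beta=\alpha$ if $N=1$. Put $c(e)=w$ if $e_\beta=0$ and $c(e)=y$ otherwise. This $\alpha$-cube serves $xR_\alpha y$, which proves Theorem~\ref{t:three}(b).

\subsection{Three or more agents}

Assume $N\geq3$. Graphs are non-empty, undirected, and without loops. Given a sequence of frames or graphs linked by maps $\rho_i:W_{i+1}\to W_i$, its \emph{inverse limit} consists of the sequences $(a_i)$ with $\rho_i(a_{i+1})=a_i$. Two such sequences are related iff they are related in every coordinate. We use two published results.

\begin{itemize}
\item[(F1)] For every $n$ there is a sequence of finite graphs, linked by surjective bounded morphisms, such that no member is $n$-colourable and the inverse limit is $2$-colourable \cite{hv}.
\item[(F2)] If a canonical formula is valid on each member of a sequence of finite frames linked by surjective bounded morphisms, then it is valid on the inverse limit (\cite{gh}; see also \cite[Proposition~2.5 and Lemma~2.6]{kikot}).
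\end{itemize}

\begin{definition}[The frame of a graph]
For a graph $\Gamma$, the frame $\mathcal F(\Gamma)$ has a point $y$ and points $u_a,v_a,w_a,z_a$ for each vertex $a$.
\begin{itemize}
\item Under $R_1$, the points $y$ and $v_a$ see everything, and $w_a$ sees everything except the $z$-points. Moreover,
\[
R_1(u_a)=R_1(z_a)=\{y,u_a,w_a,z_a\}\cup\{v_b:ab\text{ is an edge}\}.
\]
\item $R_2$ is the equivalence relation whose classes are $\{y\}\cup\{u_a:a\in\Gamma\}$, the pairs $\{v_a,w_a\}$, and the singletons $\{z_a\}$.
\item $R_3$ is the equivalence relation whose classes are $\{y\}\cup\{v_a,z_a:a\in\Gamma\}$ and the pairs $\{u_a,w_a\}$.
\item $R_\beta$ is universal for $\beta>3$.
\end{itemize}
\end{definition}

A surjective bounded morphism $\rho$ of graphs induces one of frames, which fixes $y$ and applies $\rho$ to subscripts. Indeed, each successor set above is mapped onto the corresponding one. The construction also commutes with inverse limits. Once the letters of two points are fixed, the condition on their subscripts for being related is `always', `never', `equal', or `adjacent', and each of these holds in the limit iff it holds in all coordinates.

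Let $\Sigma_k$ be the finite set consisting of $(T)$ and the axioms $(Cube_{\alpha,j})$ with $j\leq k$.

\begin{lemma}\label{l:high}
If $\Gamma$ is not $2^k$-colourable, then $\mathcal F(\Gamma)$ validates $\Sigma_k$.
\end{lemma}
\begin{proof}
The frame is reflexive, and constant cubes serve all pairs for agents other than $1$. Consider a pair $xR_1x'$. Suppose there is a point $x^\circ$ such that $R_1(x^\circ)=R_1(x)$, $x'R_1x^\circ$, and $x^\circ R_2x'$. Then the pair is served by the $1$-cube that sends $e$ to $x^\circ$ if $e_3=0$ and to $x'$ otherwise. The same holds with agents $2$ and $3$ exchanged. The following table gives such a point for every pair except the pairs $w_aR_1y$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
x&x'&x^\circ\\\hline
y,\ v_a&y,\ u_b,\ z_b&y\\
y,\ v_a&v_b,\ w_b&v_b\\
w_a&u_b,\ v_b,\ w_b&w_b\\
u_a,\ z_a&y,\ u_a,\ w_a&u_a\\
u_a,\ z_a&z_a,\ v_b\ (ab\text{ an edge})&z_a
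\end{array}
\]

Fix a valuation and an axiom $(Cube_{1,j})$ with $j\leq k$. By Lemma~\ref{l:sound}(b), it remains to find a $\delta_\ell$ true at $y$, assuming that $\chi$ holds at some $w$-point. In that case $\chi$ holds at all $w$-points, since they have the same $R_1$-successors.

Colour each vertex $a$ by the member of $At_j$ true at $v_a$. Some edge $ab$ is monochromatic. Define
\[
c(e)=w_a,\ v_a,\ u_a,\ y\quad\text{when}\quad(e_2,e_3)=(0,0),\ (0,1),\ (1,0),\ (1,1),
\]
respectively, and let $\ell(e)$ be the state description true at $c(e)$. The map $c$ meets every requirement on a $1$-cube except $u_aR_1v_a$. But $u_aR_1v_b$, and $v_b$ has the same state description as $v_a$. Since $y$ sees every point, all conjuncts of $\delta_\ell$ hold at $y$.\qed
\end{proof}

\begin{lemma}\label{l:low}
If $\Gamma$ is $r$-colourable, then $\mathcal F(\Gamma)$ does not validate $\Sigma_{r+4}$.
\end{lemma}
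\begin{proof}
Fix a proper colouring with colours $1,\dots,r$. Make $p_1$ false exactly at the $z$-points. Make $p_2$, $p_3$, $p_4$ true exactly at the $u$-, $v$-, and $w$-points, respectively. Make $p_{4+i}$ true exactly at the points $u_a,v_a,w_a$ with $a$ of colour $i$. The state description of a point then determines its letter and, for the letters $u,v,w$, its colour.

The formula $\chi=D_1p_1$ holds exactly at the $w$-points, and these see $y$. If the corresponding axiom $(Cube_{1,r+4})$ were valid, some $\delta_\ell$ would hold at $y$. Then $\ell(\mathbf1)$ describes $y$, and $\ell(\mathbf0)$ describes the $w$-points of some colour $i$.

Choose $e,e'\in Q$ with $(e_2,e_3)=(0,1)$ and $(e'_2,e'_3)=(1,0)$. The conjunct for $\mathbf0\approx^1_2e$ shows that $\ell(e)$ describes $v$- or $w$-points of colour $i$. The conjunct for $\mathbf1\approx^1_3e$ excludes the letter $w$. In the same way, the conjuncts for $\mathbf0\approx^1_3e'$ and $\mathbf1\approx^1_2e'$ show that $\ell(e')$ describes $u$-points of colour $i$.

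The conjunct for $e'\approx^1_1e$ now gives $u_aR_1v_b$ for vertices $a,b$ of colour $i$. So $ab$ is a monochromatic edge, which is impossible.\qed
\end{proof}

We finish with the compactness argument of \cite{hv,gh}. Suppose that $\Delta$ axiomatizes $\Lambda_0$ and that the set $\Delta_0$ of its non-canonical members is finite. Since derivations are finite, we can choose, in this order:
\begin{enumerate}
\item a number $j\geq1$ such that $\Sigma_j$ derives $\Delta_0$, after which we put $r=2^j+1$;
\item a finite set $\Delta_1\subseteq\Delta\setminus\Delta_0$ such that $\Delta_0\cup\Delta_1$ derives $\Sigma_{r+4}$;
\item a number $k\geq1$ such that $\Sigma_k$ derives $\Delta_1$.
\end{enumerate}

Take the sequence from (F1) for $n=2^k$. Add to each member a disjoint complete graph on $r$ vertices, on which the linking maps are the identity. Call the resulting graphs $\Gamma_i$ and their inverse limit $\Gamma_\infty$. No $\Gamma_i$ is $2^k$-colourable, and $\Gamma_\infty$ has chromatic number $r$.

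By Lemma~\ref{l:high}, every $\mathcal F(\Gamma_i)$ validates $\Sigma_k$, and hence $\Delta_1$. By (F2), $\mathcal F(\Gamma_\infty)$ validates $\Delta_1$. Since $r>2^j$, it also validates $\Sigma_j$ by Lemma~\ref{l:high}, and hence $\Delta_0$. It therefore validates $\Sigma_{r+4}$, contrary to Lemma~\ref{l:low}. This proves Theorem~\ref{t:three}(c).

\end{document}
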